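# The Exact Complexity of Mind Change Optimal Learning of Bayes Net Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how hard it is to compute the fastest mind-change optimal learner for Bayes net structure. Given dependency data, this learner outputs the consistent pattern with the fewest edges if there is only one, and otherwise makes no guess. Given independency data, it maximizes the number of edges instead. For data described by an oracle, Schulte, Luo and Greiner placed both learners in $\mathrm{FP}^{(\mathrm{NP}^{\mathrm{NP}})}$ and proved them NP-hard under randomized reductions. We obtain the following results. (1) Both learners are complete for $\mathrm{FP}^{(\mathrm{NP}^{\mathrm{NP}})}$ under deterministic Turing reductions, which closes the gap. The associated uniqueness problems are $\Pi_2^p$-hard under many-one reductions and $\Theta_3^p$-complete under randomized many-one reductions. (2) For dependency data over $n$ variables, approximating the least number of edges within $n^{1-\varepsilon}$ is $\Sigma_2^p$-hard, while an NP oracle suffices for the factor $n/2$. (3) For explicitly listed data, both learners are Turing equivalent to SAT under every bound on the size of conditioning sets, except that unconditional dependencies can be handled in polynomial time. (4) Under the Exponential Time Hypothesis, both learners require time $2^{\Omega(n^2)}$, which matches exhaustive search.

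## 1. Introduction

When learning theory singles out an optimal learner, the next question is what it costs to run. We answer this question for the Bayes net (BN) learners of Schulte, Luo and Greiner [19]. In their model the evidence is a growing set of conditional dependencies, or a growing set of conditional independencies. For each data type, one mind-change optimal learner converges uniformly faster than all the others [19, Cors. 17 and 19]. It conjectures a pattern exactly when that pattern is the only sparsest one that entails the observed dependencies, or the only densest one that entails the observed independencies.

The main complexity theorems of [19], Theorems 21 and 23, leave a full level of the polynomial hierarchy between the lower and upper bounds for these learners, a gap the authors point out. We show that the learners belong to the higher level. The reason is that a graph can encode an assignment to existentially quantified variables, while the conditioning sets against which the graph is tested encode assignments to universally quantified variables. Our reductions preserve the number of optimal solutions, which is what a uniqueness problem requires.

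Table 1 summarizes the results. The main ones are Theorems 7 and 11.

| Problem | Bounds in [19] | This paper |
|---|---|---|
| Learner's output, oracle input | NP-hard under randomized reductions; in $\mathrm{FP}^{(\mathrm{NP}^{\mathrm{NP}})}$ | Complete for $\mathrm{FP}^{(\mathrm{NP}^{\mathrm{NP}})}$ under deterministic Turing reductions |
| Uniqueness of the optimum, oracle input | NP-hard under randomized reductions | $\Pi_2^p$-hard; $\Theta_3^p$-complete under randomized many-one reductions |
| Approximation, dependency oracle | Not treated | $\Sigma_2^p$-hard within $n^{1-\varepsilon}$; in $\mathrm{FP}^{\mathrm{NP}}$ within $n/2$ |
| Listed dependencies | Not covered; the reduction uses exponentially many statements | Polynomial without conditioning; equivalent to SAT with one conditioning variable |
| Time as a function of $n$ | Not treated | $2^{\Theta(n^2)}$ under ETH |

*Table 1: Previous and new bounds for the fastest mind-change optimal learners.*

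*Paper Organization.* Section 2 collects the tools from Bayes net theory and complexity theory. Section 3 states the computational problems and proves the upper bounds. Sections 4 and 5 prove matching lower bounds for independency and dependency data. Sections 6, 7 and 8 treat approximation, explicitly listed data, and running time.

*Related Work.* The closest results are those of [19] and Bouckaert's NP-hardness theorem for I-maps with few edges [3]. NP-hardness is also known for minimizing the number of parameters [6], for a promise version of that problem [1], and for consensus structures [18]. Recent work bounds the number of independence tests needed with a correct oracle [9] or an unreliable one [11]. Learning from low-order statements is studied in [21, 25], where the truth value of every such statement is available; our data are one-sided and may be incomplete. We know of no earlier hardness result at the second level of the polynomial hierarchy for the problems of [19].

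Several of our techniques are borrowed. Forcing edges and colliders through families of dependencies, and reducing from unique exact cover, come from [19]. Mogensen derives coNP-hardness from quantification over conditioning sets, for a different class of graphs [13]. Our parity blocks are a simple form of Umans's use of dispersers for $\Sigma_2^p$ minimization problems [22]. Proposition 4 adapts standard arguments about unique solutions [2, 5, 14]. The grouping step in Section 8 follows the approach of Cygan et al. [7].

Removing the randomization from the NP-hardness statements of [19] takes no new construction, since unique exact cover is known to be coNP-hard (Proposition 5). Our contribution is to raise the lower bounds until they meet the upper bounds.

## 2. Preliminaries: Bayes Nets and Complexity Classes

We fix notation and prove three lemmas on d-separation, and then describe the problems from which we reduce. Throughout, $[m]=\{1,\dots,m\}$.

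### 2.1. Bayes Nets: Definitions and Basic Lemmas

Let $G$ be a directed acyclic graph (DAG) on a set $\mathbf V$ of $n$ variables. Its **skeleton** is the underlying undirected graph. A **path** is a simple path in the skeleton. A **subgraph** is obtained by deleting edges and keeping all nodes.

An interior node of a path is a **collider** if both of its path edges point into it. A set $\mathbf S$ **blocks** a path if the path has an interior non-collider in $\mathbf S$, or a collider that is outside $\mathbf S$ and has no descendant in $\mathbf S$. A set $\mathbf S\subseteq\mathbf V\setminus\{A,B\}$ **d-separates** $A$ and $B$ if it blocks all paths between them. In that case $G$ **entails** the independency $A\perp B\mid\mathbf S$. Otherwise $G$ entails the dependency $A\not\perp B\mid\mathbf S$. Entailment can be decided in polynomial time [10]. Statements are symmetric in $A$ and $B$, and their **order** is $|\mathbf S|$.

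The **pattern** of $G$ is its skeleton together with the arrowheads of its **unshielded colliders**, the triples $A\to C\leftarrow B$ with $A,B$ nonadjacent. Two DAGs entail the same statements exactly when their patterns agree [23]. A DAG or pattern is an **I-map** of a set of dependencies, or an **I-cover** of a set of independencies, if it entails every member of the set.

The first lemma is standard [17].

**Lemma 1.** *Let $G$ be a DAG.*

1. *Suppose $A$ precedes $B$ in a topological order and is not a parent of $B$. Then $A$ and $B$ are d-separated by every set of predecessors of $B$ that omits $A$ and contains all parents of $B$. In particular, two nodes are nonadjacent if and only if some set d-separates them.*
2. *If $A-C-B$ is a path and $\mathbf S$ d-separates $A$ and $B$, then $C\in\mathbf S$ if and only if $C$ is a non-collider on this path.*
3. *A d-separation is preserved when edges are deleted, and when an isolated node is added to or removed from the conditioning set.*

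*Proof.* For Part 1, consider a path from $B$ to $A$. If its first edge points into $B$, it is blocked at a parent of $B$. Otherwise it contains a collider, because $A$ is not a descendant of $B$. The first collider is a descendant of $B$, so it and its descendants follow $B$ in the order, and the path is blocked there. For the last claim of Part 1, note also that a single edge is never blocked. Part 2 holds because the path must be blocked at $C$. Part 3 is immediate from the definition. ■

Let $\mathrm{Adj}(A,B)$ be the set of all statements $A\not\perp B\mid\mathbf S$. Let $\mathrm{Col}(A,C,B)$ be the set of those with $C\in\mathbf S$. The next lemma extracts the idea of [19, Assertions 24 and 25].

**Lemma 2.** *A DAG is an I-map of $\mathrm{Adj}(A,B)$ if and only if $A$ and $B$ are adjacent. A DAG with a path $A-C-B$ is an I-map of $\mathrm{Col}(A,C,B)$ if and only if $A$ and $B$ are adjacent or $A\to C\leftarrow B$.*

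*Proof.* The first claim is Lemma 1(1). For the second, suppose $A,B$ are nonadjacent, so that separating sets exist. By Lemma 1(2), all of them contain $C$ if it is a non-collider, and none does if it is a collider. ■

Independency data can confine the learner to the subgraphs of a chosen graph.

**Lemma 3.** *Let $H$ be a DAG whose skeleton has no triangle. Let $\mathcal I$ be a set of independencies entailed by $H$, with at least one statement for each nonadjacent pair. Then a DAG is an I-cover of $\mathcal I$ if and only if it has the pattern of a subgraph of $H$.*

*Proof.* Subgraphs of $H$ are I-covers by Lemma 1(3). Conversely, let $G$ be an I-cover. Every adjacency of $G$ is an adjacency of $H$, so some subgraph $H'$ of $H$ has the skeleton of $G$. Consider a path $A-C-B$ in this skeleton. Since $H$ has no triangle, $\mathcal I$ contains a statement $A\perp B\mid\mathbf S$, and both $G$ and $H'$ entail it. By Lemma 1(2), $C$ is a collider on the path in both graphs or in neither. So the two patterns agree. ■

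### 2.2. Computational Complexity

See [16] for background. We write $\le_{\mathrm P}$ for polynomial-time many-one reducibility. The class $\Sigma_2^p$ is $\mathrm{NP}^{\mathrm{NP}}$, and $\Pi_2^p$ contains the complements of its members. The class $\mathrm{FP}^{\mathcal K}_{\parallel}$ consists of the functions computable in polynomial time with nonadaptive queries to an oracle in $\mathcal K$. The decision problems in $\mathrm{FP}^{\Sigma_2^p}_{\parallel}$ form the class $\Theta_3^p$.

We call $\mathbb Q$ hard for a class under **randomized many-one reductions** if the following holds for every $\mathbb P$ in the class and every $\delta>0$. Some randomized polynomial-time map always sends no-instances of $\mathbb P$ to no-instances of $\mathbb Q$, and sends yes-instances to yes-instances with probability at least $1-\delta$.

Let $\varphi(x,y)$ be a Boolean circuit with inputs $x\subseteq[m]$, given as a bit vector, and $y\in\{0,1\}^\ell$, where $m,\ell\ge1$. A **witness** of $\varphi$ is a set $x$ such that $\varphi(x,y)=1$ for all $y$. Deciding whether a witness exists is the standard $\Sigma_2^p$-complete problem. We use the following variant.

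**UNIQUE MINIMUM WITNESS (UMW)**

**Instance** A circuit $\varphi(x,y)$.

**Question** Does $\varphi$ have exactly one witness of minimum cardinality?

**Proposition 4.** UMW *is $\Pi_2^p$-hard under $\le_{\mathrm P}$, and $\Theta_3^p$-hard under randomized many-one reductions.*

*Proof.* We may replace cardinality by any cost $\sum_j c_j(x_j)$ with nonnegative integers $c_j(0),c_j(1)$ given in unary. To do so, represent bit $j$ by $1+c_j(1)$ copies of itself and $1+c_j(0)$ copies of its negation, and let the circuit reject inconsistent copies. The representation of $x$ then has cardinality $m$ plus the cost of $x$.

For the first claim, add a bit to $\varphi$ so that the witnesses become $(0,\emptyset)$ and the pairs $(1,x)$ with $x$ a witness of $\varphi$. Set all costs to zero. The optimum is unique exactly when $\varphi$ has no witness.

For the second claim, consider a polynomial-time machine that asks in parallel whether $\varphi_1,\dots,\varphi_t$ have witnesses. Build a circuit whose witnesses are the tuples $(b_1,x^1,\dots,b_t,x^t,d)$, with bits $b_i$ and $d$, such that

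- if $b_i=1$, then $x^i$ is a witness of $\varphi_i$, and
- if $d=1$, then the machine rejects on the answers $b_1,\dots,b_t$.

Let $M$ be the number of bits other than $d$, and let $K=\lceil M/\delta\rceil$. Setting one of these bits to 1 costs an independent uniformly random amount in $[K]$. Setting a bit $b_i$ to 0 costs $MK+1$. All other costs are zero.

In a witness, $b_i=1$ is possible only when the true answer to query $i$ is yes. The random costs total at most $MK$, so every cheapest witness carries the true answers. The isolation lemma [14] states that under independent uniform weights from $[K]$, a nonempty family of subsets of $[M]$ has a unique lightest member with probability at least $1-M/K$. Hence with probability at least $1-\delta$, all cheapest witnesses agree outside $d$. If the machine accepts, they all have $d=0$. If it rejects, both values of $d$ occur, whatever the random choices. ■

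For listed data we use the source problem of [19].

**UEC3SET**

**Instance** A set $U$ of size $3q>0$ and a family $\mathcal C$ of three-element subsets of $U$.

**Question** Does exactly one subfamily of $\mathcal C$ partition $U$?

Such a subfamily is an **exact cover**. The **Exponential Time Hypothesis** (ETH) asserts that for some $c>0$, 3SAT on $\nu$ variables cannot be solved in time $2^{c\nu}\nu^{O(1)}$. We need two known facts.

**Proposition 5.**

1. UEC3SET *is* coNP-*hard under $\le_{\mathrm P}$.*
2. *Under ETH there is $c>0$ such that 3-colorability of $\nu$-vertex graphs of maximum degree four cannot be decided in time $2^{c\nu}\nu^{O(1)}$.*

Part 1 combines the coNP-hardness of unique satisfiability [2] with reductions to 3SAT and then to exact cover that preserve the number of solutions [12, Thm. 3.8]. Part 2 is Lemma 1 in the arXiv version of [7].

## 3. Computing the Fastest Mind-Change Optimal Learners

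This section states the problems, explains how their input is represented, and proves all of the general upper bounds.

### 3.1. Definition of the Problems

Call a DAG or pattern **consistent** if it entails the data. It is **optimal** if it is an I-map with the fewest edges, for dependency data, or an I-cover with the most edges, for independency data. The learners of [19] compute the following functions.

**UNIQUE MINIMAL I-MAP** (respectively **UNIQUE MAXIMAL I-COVER**)

**Input** Variables $\mathbf V$ and a set of dependencies (independencies) over $\mathbf V$.

**Output** The optimal pattern if there is exactly one, and "?" if there are several.

**UNIQUE I-MAP** (respectively **UNIQUE I-COVER**)

**Instance** An input as above and an integer $k$.

**Question** Is there exactly one optimal pattern, and does it have at most (at least) $k$ edges?

One evaluation of the function answers the corresponding question.

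### 3.2. Discussion of the Input Model

In [19] the data are given by a concisely described oracle that recognizes the observed statements, and the reductions there implement oracles as polynomial-time programs. Accordingly, an **oracle** here is a Boolean circuit that recognizes the observed statements. Polynomial-time programs translate into such circuits in polynomial time. Oracle input is our default. Sections 7 and 8 also consider **list input**, where the statements are written out as in a data sequence.

As in [19], the data need not be the full relation of any graph or distribution. Every set of statements of one type can occur during learning, since a complete DAG entails all dependencies and the empty DAG entails all independencies.

### 3.3. Upper Bounds

**Proposition 6.** *For either data type:*

1. *The learner's output is computable in $\mathrm{FP}^{\Sigma_2^p}_{\parallel}$ for oracle input and in $\mathrm{FP}^{\mathrm{NP}}_{\parallel}$ for list input.*
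2. *The decision problem is $\le_{\mathrm P}$-reducible to* UMW.
3. *The learner's output is computable in time $2^{O(n^2)}|\mathrm{input}|^{O(1)}$.*

*Proof.* Part 1: Consistency of a DAG is in coNP for an oracle and in P for a list. For every $e\le\binom n2$, ask the following in parallel:

- whether some consistent DAG has exactly $e$ edges;
- whether two such DAGs have different patterns;
- for each pair of nodes and each of the links $-,\to,\leftarrow$, whether the pattern of some such DAG has that link.

These queries are in $\Sigma_2^p$ for an oracle and in NP for a list. The answers determine the optimal $e$, whether the optimal pattern is unique, and in that case the pattern.

Part 2: Encode a partially directed graph $x$ by an adjacency bit and two arrowhead bits for each pair of nodes. The algorithm of Dor and Tarsi [8, 24] takes polynomial time and extends a partially directed graph to a DAG with no new unshielded colliders, whenever this is possible. So $x$ is a pattern exactly when the algorithm returns a DAG whose pattern is $x$.

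Let $y$ range over encodings of statements. Let $\varphi(x,y)$ check that $x$ is a pattern meeting the bound $k$, and that $x$ entails $y$ if $y$ is an observed statement. The witnesses are the consistent patterns that meet the bound. Using costs as in Proposition 4, charge 1 for each adjacency in the case of dependency data, and 1 for each nonadjacency in the case of independency data.

Part 3: Test each of the at most $3^{\binom n2}$ DAGs against each of the at most $n^22^n$ statements. ■

## 4. Exact Complexity of Fast Mind-Change Optimal Identification from Independency Data

We treat the two data types separately because they call for different constructions. For independency data, a witness is encoded by the edges that are missing from a fixed graph.

**Theorem 7.** *The exact complexity of* UNIQUE MAXIMAL I-COVER.

1. UMW $\le_{\mathrm P}$ UNIQUE I-COVER $\le_{\mathrm P}$ UMW.
2. UNIQUE I-COVER *is $\Pi_2^p$-hard under $\le_{\mathrm P}$, and $\Theta_3^p$-complete under randomized many-one reductions.*
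3. UNIQUE MAXIMAL I-COVER *is complete for $\mathrm{FP}^{(\mathrm{NP}^{\mathrm{NP}})}$ under deterministic polynomial-time Turing reductions, and for $\mathrm{FP}^{\Sigma_2^p}_{\parallel}$ under nonadaptive ones.*

*Proof.* Part 2 follows from Part 1 and Propositions 4 and 6. By Part 2, a single call to the learner answers any $\Sigma_2^p$ query. With Proposition 6(1), this gives Part 3. By Proposition 6(2), it remains to reduce UMW to UNIQUE I-COVER.

Let $\varphi(x,y)$ be an instance. Deleting edges from an I-cover leaves an I-cover, so we first make the witnesses closed under supersets. Put $M=m(2m+3)$. Partition $[M]$ into blocks $T_i^0$ of size $m+1$ and $T_i^1$ of size $m+2$, for $i\in[m]$. For $x\subseteq[m]$ let

$$x^*=\bigcup_{i\notin x}T_i^0\ \cup\ \bigcup_{i\in x}T_i^1,\qquad\text{so that}\qquad |x^*|=m(m+1)+|x|.$$

Define a circuit $\psi(z,y)$ for $z\subseteq[M]$ by the first of the following rules that applies.

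- If for some $i$ the set $z$ includes neither $T_i^0$ nor $T_i^1$, output 0.
- If for some $i$ it includes both, output 1.
- Output $\varphi(x,y)$ for the unique $x$ with $x^*\subseteq z$.

**Assertion 8.** *If $x$ is a witness of $\varphi$, then every $z\supseteq x^*$ is a witness of $\psi$. Every witness $z$ of $\psi$ with $|z|\le m(m+2)$ includes $x^*$ for some witness $x$ of $\varphi$.*

*Proof.* A set $z\supseteq x^*$ falls under the second rule, or under the third rule with the same $x$. This proves the first claim. A set under the second rule has size at least $m(m+1)+m+2$. So a witness of size at most $m(m+2)$ falls under the third rule. ■

The variables are as follows.

1. *Layers* $\mathbf Q_0,\dots,\mathbf Q_M$ of $M+1$ variables each.
2. For each $i\in[M]$, a *collider variable* $C_i$ and a *switch variable* $X_i$.
3. Variables $Y_1,\dots,Y_\ell$.

Let $H$ have the edges $Q\to C_i$ for $Q\in\mathbf Q_{i-1}\cup\mathbf Q_i$, and the edges $C_i\to X_i$. Its skeleton is bipartite. Let $e$ be its number of edges, and put $k=e-m(m+2)$. For $z\subseteq[M]$, let $H_z$ be $H$ without the edges $C_i\to X_i$ for $i\in z$, and let

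$$\mathbf S(z,y)=\{C_i:i\in z\}\cup\{X_i:i\notin z\}\cup\{Y_h:y_h=1\}.$$

**Definition of the Independency Oracle.** The oracle accepts the following statements, which are recognizable in polynomial time.

1. Every independency entailed by $H$.
2. $A\perp B\mid\mathbf S(z,y)$ whenever $A\in\mathbf Q_0$, $B\in\mathbf Q_M$ and $\psi(z,y)=0$.

Every path in $H$ from $A\in\mathbf Q_0$ to $B\in\mathbf Q_M$ has the form

$$A\to C_1\leftarrow Q_1\to C_2\leftarrow\cdots\leftarrow Q_{M-1}\to C_M\leftarrow B,\qquad Q_i\in\mathbf Q_i.\tag{1}$$

**Assertion 9.** *If $x$ is a witness of $\varphi$, then $H_{x^*}$ is an I-cover.*

*Proof.* Clause 1 holds by Lemma 1(3). For Clause 2, suppose $\psi(z,y)=0$. By Assertion 8 there is an index $i\in x^*\setminus z$. Then $C_i$ is outside $\mathbf S(z,y)$ and has no child in $H_{x^*}$. So every path (1) is blocked at $C_i$. ■

**Assertion 10.** *Every I-cover with at least $k$ edges has the pattern of a subgraph of $H_{x^*}$, for some witness $x$ of $\varphi$.*

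*Proof.* By Lemma 3 we may take the I-cover to be a subgraph $G$ of $H$. It lacks at most $m(m+2)\le M$ edges. Each edge meets at most one layer variable, so every layer has a variable that retains all its edges. These variables determine a path (1) in $G$.

Let $z$ be the set of indices $i$ for which $G$ lacks $C_i\to X_i$. For every $y$, the set $\mathbf S(z,y)$ contains no layer variable, and for each $i$ it contains $C_i$ or a child of $C_i$ in $G$. So it does not block the path. Since $G$ satisfies Clause 2, we have $\psi(z,y)=1$ for every $y$. As $|z|\le m(m+2)$, Assertion 8 gives a witness $x$ of $\varphi$ with $x^*\subseteq z$. Hence $G$ is a subgraph of $H_{x^*}$. ■

The graph $H_{x^*}$ has $e-m(m+1)-|x|\ge k$ edges, and different sets $x$ give different skeletons. If $\varphi$ has no witness, then no I-cover meets the bound. Otherwise the optimal patterns meet the bound and correspond bijectively to the minimum witnesses. This completes the proof of Theorem 7. ■

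## 5. Exact Complexity of Fast Mind-Change Optimal Identification from Dependency Data

For dependency data, a witness is encoded by the directions of edges that every I-map must contain. The obstacle is that further edges can create d-connections in many ways. We make so many copies of the relevant variables that a near-optimal graph leaves some copy untouched.

**Theorem 11.** *The exact complexity of* UNIQUE MINIMAL I-MAP.

1. UMW $\le_{\mathrm P}$ UNIQUE I-MAP $\le_{\mathrm P}$ UMW.
2. UNIQUE I-MAP *is $\Pi_2^p$-hard under $\le_{\mathrm P}$, and $\Theta_3^p$-complete under randomized many-one reductions.*
3. UNIQUE MINIMAL I-MAP *is complete for $\mathrm{FP}^{(\mathrm{NP}^{\mathrm{NP}})}$ under deterministic polynomial-time Turing reductions, and for $\mathrm{FP}^{\Sigma_2^p}_{\parallel}$ under nonadaptive ones.*

*Proof.* As in Theorem 7, it suffices to reduce UMW to the decision problem. Given $\varphi(x,y)$, take the following variables.

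1. *Test variables* $A_1,\dots,A_{2m+1}$ and a *target variable* $B$.
2. *Choice variables* $X_1,\dots,X_m$.
3. *Parity blocks* $\mathbf Y_1,\dots,\mathbf Y_\ell$ of $2m+1$ variables each.

A conditioning set $\mathbf S$ encodes an input to $\varphi$ by

$$x(\mathbf S)=\{i:X_i\in\mathbf S\},\qquad y(\mathbf S)_h=|\mathbf S\cap\mathbf Y_h|\bmod 2.\tag{2}$$

**Definition of the Dependency Oracle.** The oracle accepts the following statements, which are recognizable in polynomial time.

1. $\mathrm{Adj}(A_j,X_i)$ and $\mathrm{Adj}(X_i,B)$, for all $i$ and $j$.
2. $\mathrm{Col}(A_j,X_i,A_{j'})$, for all $i$ and all $j\ne j'$.
3. $\mathrm{Col}(A_i,X_i,B)$, for $i\in[m]$.
4. $A_j\not\perp B\mid\mathbf S$, for all $j$ and all $\mathbf S$ with $\varphi(x(\mathbf S),y(\mathbf S))=0$.

Clause 1 forces $e=m(2m+2)$ adjacencies. Call any other edge *extra*, and put $k=e+m$. For $x\subseteq[m]$, let $G_x$ have the edges

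- $A_j\to X_i$ for all $i$ and $j$;
- $X_i\to B$ and $A_i\to B$ for $i\in x$;
- $B\to X_i$ for $i\notin x$.

This graph has $e+|x|$ edges. It is acyclic, since every edge points forward when we list the test variables, then the $X_i$ with $i\in x$, then $B$, and then the remaining variables.

**Assertion 12.** *If $x$ is a witness of $\varphi$, then $G_x$ is an I-map.*

*Proof.* Clauses 1–3 hold by Lemma 2. Suppose $\mathbf S$ d-separates $A_j$ and $B$ in $G_x$. Applying Lemma 1(2) to the paths $A_j-X_i-B$ gives $x(\mathbf S)=x$. Hence $\varphi(x(\mathbf S),y(\mathbf S))=1$, and Clause 4 does not contain $A_j\not\perp B\mid\mathbf S$. ■

**Assertion 13.** *Every DAG $G$ that is an I-map with at most $k$ edges has $G_x$ as a subgraph, for some witness $x$ of $\varphi$.*

*Proof.* There are at most $m$ extra edges, and they meet at most $2m$ variables. So some test variable $A_j$ meets no extra edge, and each parity block contains an isolated variable.

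Since $A_j$ and $B$ are nonadjacent, some set $\mathbf S$ d-separates them. Put $x=x(\mathbf S)$. By adding or removing isolated variables, we can give $y(\mathbf S)$ any value while preserving both $x(\mathbf S)$ and the d-separation. Since $G$ satisfies Clause 4, the set $x$ is a witness.

The variable $A_j$ is adjacent to no other test variable. So Clause 2 and Lemma 2 direct all edges between test and choice variables into the choice variables. By Lemma 1(2), $X_i$ is a non-collider on $A_j\to X_i-B$ exactly when $i\in x$. Thus $G$ contains $X_i\to B$ for $i\in x$, and $B\to X_i$ for $i\notin x$.

Finally, let $i\in x$. Then $G$ contains $A_i\to X_i\to B$, so Clause 3 and Lemma 2 make $A_i$ and $B$ adjacent. By acyclicity the edge is $A_i\to B$. ■

Different sets $x$ give different skeletons, and every $G_x$ has at most $k$ edges. If $\varphi$ has no witness, then no I-map meets the bound. Otherwise the optimal patterns are exactly the patterns of the graphs $G_x$ with $x$ a minimum witness. This completes the proof of Theorem 11. ■

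Consequently, neither learner can be computed in polynomial time even with a SAT oracle, unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$.

## 6. Complexity of Approximately Edge-Minimal Identification from Dependency Data

A learner might give up uniqueness and exact optimality, and settle for a fairly sparse I-map. The next theorem shows that this does not lower the complexity unless the guarantee is nearly trivial.

**Theorem 14.** *Let the input be a dependency oracle over $n\ge2$ variables.*

1. *An I-map with at most $n/2$ times the minimum number of edges can be computed in $\mathrm{FP}^{\mathrm{NP}}$.*
2. *For each fixed $0<\varepsilon<1$, it is $\Sigma_2^p$-hard to distinguish, given $k$, inputs that have an I-map with at most $k$ edges from inputs whose I-maps all have more than $n^{1-\varepsilon}k$ edges.*

*Proof.* Part 1: With NP queries, compute the undirected graph that joins $A$ and $B$ when some statement $A\not\perp B\mid\mathbf S$ is observed. Let its components have sizes $n_i$. Each of them lies within a single component of any I-map, so an I-map has at least $\sum_i(n_i-1)$ edges. Placing a complete DAG on each component gives an I-map with $\sum_i n_i(n_i-1)/2$ edges.

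Part 2: We reduce from the existence of a witness for $\varphi$. By adding unused inputs, assume $\ell=m$. Put

$$t=(12m^3)^{\lceil1/\varepsilon\rceil},\qquad k=2m^2t.$$

Take choice variables $X_1,\dots,X_m$ and parity blocks $\mathbf Y_1,\dots,\mathbf Y_m$ of $2t$ variables each. With the encoding (2), the oracle accepts $A\not\perp B\mid\mathbf S$ exactly when $A$ and $B$ are block variables and $\varphi(x(\mathbf S),y(\mathbf S))=0$.

Case 1: $\varphi$ has a witness $x$. Make $X_i$ a parent of all block variables if $i\in x$, and a child of all of them if $i\notin x$. This is a DAG with $k$ edges. By Lemma 1(2), any set $\mathbf S$ that d-separates two block variables has $x(\mathbf S)=x$. So the DAG is an I-map.

Case 2: $\varphi$ has no witness. Fix an I-map and a topological order, and let $B$ be one of the last $t$ block variables. Every block contains at least $t$ predecessors of $B$.

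Suppose $B$ has at most $t-2$ parents. Then every block contains two predecessors of $B$ that are not its parents. Choose one such variable $W_h$ in each block $\mathbf Y_h$, and a second one $A$ in $\mathbf Y_1$. Let $\mathbf S$ consist of the parents of $B$ together with any subset of $\{W_1,\dots,W_m\}$. By Lemma 1(1), $\mathbf S$ d-separates $A$ and $B$. As the subset varies, $x(\mathbf S)$ stays fixed and $y(\mathbf S)$ takes every value. Since $x(\mathbf S)$ is not a witness, one of these d-separations contradicts an observed dependency.

So each of the last $t$ block variables has at least $t-1$ parents, and the I-map has at least $t(t-1)$ edges. From $n\le3mt$ and $t^\varepsilon\ge12m^3$ we get

$$n^{1-\varepsilon}k\le 3m\,t^{1-\varepsilon}\cdot2m^2t\le t^2/2<t(t-1).\qquad■$$

## 7. Complexity of Fast Mind-Change Optimal Identification from Explicit Data Sequences

In the learning model of [19], statements arrive one at a time, so the learner holds an explicit list. The dependency reductions in [19] and in Section 5 use exponentially many statements, and so do not establish hardness for lists. We now classify list input by the order of the statements.

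**Theorem 15.** *Let the data be given as a list.*

1. *For dependencies of order 0,* UNIQUE MINIMAL I-MAP *is computable in polynomial time.*
2. UEC3SET $\le_{\mathrm P}$ UNIQUE I-COVER, *using only statements of order 0.*
3. UEC3SET $\le_{\mathrm P}$ UNIQUE I-MAP, *using only statements of order at most 1 and the bound $k=n-1$.*

*Hence for either data type, with any bound on the order or with none, the learner is deterministically polynomial-time Turing equivalent to SAT, except in the case covered by Part 1.*

*Proof.* The final claim follows from Parts 2 and 3 with Propositions 5(1) and 6(1).

Part 1: Let $K$ be the graph of listed pairs, and let $c$ be its number of components. Each component of $K$ lies within a component of any I-map. So an I-map has at least $n-c$ edges, with equality only if it is a forest with the same components as $K$. Every such forest becomes an I-map when each tree is directed away from a root. If some component has three or more nodes, there are several such forests, and the output is "?". Otherwise the only optimal pattern is $K$.

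Part 2: The reduction uses the familiar link between spanning star forests and covering problems [15]. Given $(U,\mathcal C)$ with $|U|=3q$, take variables $R,R',R''$, a *set variable* $C_c$ for each $c\in\mathcal C$, and a *member variable* $X_u$ for each $u\in U$. Let $K$ be the bipartite graph with edges

$$R-R',\qquad R-R'',\qquad R-C_c,\qquad C_c-X_u\ \ (u\in c).$$

List $A\perp B\mid\emptyset$ for every pair that is nonadjacent in $K$, and put $k=n-q-1$.

The skeleton of an I-cover lies in $K$. Since $K$ has no triangle, Lemma 1(2) makes the middle node of every two-edge path a collider. This rules out paths with three edges. So the skeleton is a forest of stars, where isolated nodes count as stars, and the skeleton determines the pattern. Conversely, any star forest in $K$, directed toward its centers, is an I-cover. Its number of edges is $n$ minus the number of stars.

A star with two or more member variables is centered at a set variable, so no star has more than three. A star containing $R'$ or $R''$ has none. Thus there are at least $q+1$ stars, and every I-cover has at most $k$ edges.

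If there are exactly $q+1$ stars, then $q$ of them have three member variables each, and their centers form an exact cover. The last star contains $R'$ and $R''$, so its center is $R$. It also contains all the unused set variables, since no two set variables are adjacent in $K$. Every exact cover arises from exactly one forest of this kind. So the consistent patterns with $k$ edges correspond bijectively to the exact covers.

Part 3: Take a variable $R$, two variables $Z_c,C_c$ for each $c\in\mathcal C$, and two *member variables* $X_u,X_u'$ for each $u\in U$. The *backbone* is the tree formed by the paths $R-Z_c-C_c$. List the following $O(n^3)$ statements.

1. $A\not\perp B\mid\emptyset$, for all pairs $A,B$.
2. $A\not\perp B\mid\{W\}$, for each backbone edge $A-B$ and each other variable $W$.
3. $A\not\perp B\mid\{W\}$, for each member variable $W$ and each pair $A,B$ of other variables.
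4. $X_u\not\perp X'_u\mid\{R\}$, for each $u$.
5. $X\not\perp R\mid\{Z_c\}$, for each member variable $X$ whose element is not in $c$.
6. $X\not\perp X'\mid\{Z_c\}$, for any two of the six member variables whose elements are in $c$.

By Clause 1 an I-map is connected, so it has at least $n-1$ edges. A DAG with $n-1$ edges satisfies Clause 1 exactly when it is a tree without colliders. Its pattern is then an undirected tree, and every undirected tree is such a pattern. Such a tree entails $A\not\perp B\mid\{W\}$ exactly when the path from $A$ to $B$ avoids $W$.

Consider a tree that satisfies all the clauses. By Clause 2 it contains the backbone. By Clause 3 each member variable is a leaf, and is therefore attached to a backbone node. Clause 4 excludes attachment to $R$. Clause 5 excludes attachment to $Z_c$ or $C_c$ when the element is not in $c$. Clause 6 excludes attachment to $Z_c$ when the element is in $c$. So each member variable is attached to some $C_c$ such that $c$ contains its element.

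Clause 6 also implies that if one member variable is attached to $C_c$, then all six member variables of $c$ are. So the sets $c$ that receive member variables form an exact cover, and this cover determines the tree.

Conversely, given an exact cover, attach $X_u$ and $X'_u$ to $C_c$ for the chosen set $c$ containing $u$. Clauses 1–5 are immediate. For Clause 6, if $c$ is chosen, the relevant path is $X-C_c-X'$. If $c$ is not chosen, no path between member variables visits $Z_c$. So the consistent patterns with $n-1$ edges correspond bijectively to the exact covers. ■

## 8. The Optimality of Exhaustive Search

A DAG that maximizes a decomposable score can be found by dynamic programming in time $2^{O(n)}$ [20]. Under ETH, no comparable algorithm exists for the mind-change optimal learners.

**Theorem 16.** *Under ETH there is $c>0$ such that neither* UNIQUE I-MAP *nor* UNIQUE I-COVER *can be decided in time $2^{cn^2}|\mathrm{input}|^{O(1)}$, for oracle input or for list input. So the exponent in Proposition 6(3) is optimal up to a constant factor.*

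*Proof.* Let $\Gamma$ be a graph with $\nu\ge2$ vertices and maximum degree at most four. We may assume it is connected, since components can be colored separately. We encode its 3-colorings using $O(\sqrt\nu)$ variables.

Put $r=\lceil\sqrt{2\nu}\rceil$. Split the at most $2\nu$ edges of $\Gamma$ into $t\le r$ nonempty groups of at most $r$ edges each. Let $V_g$ be the set of endpoints of the edges in group $g$, so that $|V_g|\le2r$. Each vertex lies in at most four of these sets, and so shares a set with fewer than $8r$ other vertices. Greedy coloring therefore gives a map $\kappa$ from the vertices to $[8r]$ that is injective on every $V_g$.

A *cell* is a pair $(g,v)$ with $v\in V_g$. Let $s\le2r^2$ be the number of cells. A pair of labels $\alpha,\beta\in\{0,1,2,3\}$ is *allowed* if both are zero, or if they are distinct and nonzero. A labeling $\lambda$ of the cells is *valid* if

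- (a) $\lambda(g,v)=\lambda(h,v)$ for any two cells with the same vertex, and
- (b) the pair $\lambda(g,u),\lambda(g,v)$ is allowed for every edge $uv$ in group $g$.

Since $\Gamma$ is connected, the valid labelings are the zero labeling and those given by proper 3-colorings. So there is exactly one valid labeling if and only if $\Gamma$ is not 3-colorable.

Both reductions use a variable $B_g$ for each group, and a set $\mathbf L$ of $32r$ variables indexed by $[8r]\times\{0,1,2,3\}$. Write $L_{v,\alpha}$ for the variable with index $(\kappa(v),\alpha)$, and $\mathbf L_v$ for the set of these four variables. For fixed $g$, the sets $\mathbf L_v$ with $v\in V_g$ are disjoint. The *label edges* of $\lambda$ are the $s$ edges $L_{v,\lambda(g,v)}\to B_g$. They determine $\lambda$.

**Independency data.** Add one variable $Z$. Let $H$ have all edges $Z\to B_g$, and all edges from $\mathbf L_v$ to $B_g$ for each cell $(g,v)$. Its skeleton is bipartite. For distinct $L,L'\in\mathbf L$ and $\mathbf T\subseteq\{B_1,\dots,B_t\}$, let $\sigma(L,L',\mathbf T)$ be the statement

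$$L\perp L'\mid\mathbf T\cup(\mathbf L\setminus\{L,L'\}).$$

Each $B_g$ has no children, and the other variables have no parents. So a subgraph of $H$ entails this statement exactly when no path from $L$ to $L'$ has all its interior nodes in $\mathbf T\cup\{Z\}$. The data are as follows.

1. For each nonadjacent pair of $H$, one independency entailed by $H$, found by Lemma 1(1).
2. $\sigma(L_{v,\alpha},L_{v,\beta},\{B_g,B_h\})$, for $\alpha\ne\beta$ and cells $(g,v),(h,v)$, where $g=h$ is permitted.
3. $\sigma(L_{u,\alpha},L_{v,\beta},\{B_g\})$, for each edge $uv$ in group $g$ and each pair $\alpha,\beta$ that is not allowed.

**Assertion 17.** *The optimal patterns for these independencies have $s+t$ edges and correspond bijectively to the valid labelings.*

*Proof.* By Lemma 3 we need only consider subgraphs of $H$. Clause 2 with $g=h$ permits at most one edge per cell. So an I-cover has at most $s+t$ edges. If it has that many, it consists of all edges out of $Z$ and the label edges of some labeling $\lambda$.

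Consider such a graph. If $\lambda(g,v)=\alpha\ne\beta=\lambda(h,v)$, then the path

$$L_{v,\alpha}\to B_g\leftarrow Z\to B_h\leftarrow L_{v,\beta}$$

violates Clause 2. If $\lambda(g,v)=\lambda(h,v)$, then only one member of $\mathbf L_v$ has a child in $\{B_g,B_h\}$, so Clause 2 holds for these cells. Thus Clause 2 is equivalent to (a). A statement in Clause 3 fails exactly when both of its endpoints are parents of $B_g$, so Clause 3 is equivalent to (b). The zero labeling shows that $s+t$ edges are attainable. ■

**Dependency data.** In place of $Z$, add a set $\mathbf P=\{P_1,\dots,P_{4r+1}\}$. The data are as follows.

1. $\mathrm{Adj}(P,L)$ and $\mathrm{Col}(P,L,P')$, for all $L\in\mathbf L$ and distinct $P,P'\in\mathbf P$.
2. $P\not\perp B_g\mid\mathbf S$, for each $P\in\mathbf P$, each cell $(g,v)$, and each $\mathbf S$ disjoint from $\mathbf L_v$.
3. $B_g\not\perp B_h\mid\mathbf P\cup(\mathbf L\setminus\mathbf L_v)$, for distinct cells $(g,v),(h,v)$.
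4. $P_1\not\perp B_g\mid\big(\mathbf L\setminus(\mathbf L_u\cup\mathbf L_v)\big)\cup\{L_{u,\alpha},L_{v,\beta}\}$, for each edge $uv$ in group $g$ and each pair $\alpha,\beta$ that is not allowed.

**Assertion 18.** *The optimal patterns for these dependencies have $|\mathbf P||\mathbf L|+s$ edges and correspond bijectively to the valid labelings.*

*Proof.* Let $G_\lambda$ consist of all edges from $\mathbf P$ to $\mathbf L$ and the label edges of $\lambda$. It satisfies Clause 1. It satisfies Clause 2 through the path $P\to L_{v,\lambda(g,v)}\to B_g$.

For Clause 3, an unblocked path from $B_g$ must begin with $B_g\leftarrow L_{v,\lambda(g,v)}$. It is blocked if it continues to $\mathbf P$, or to a group variable other than $B_h$. So Clause 3 is equivalent to (a). A statement in Clause 4 holds exactly when some parent of $B_g$ is outside the conditioning set, that is, when $(\lambda(g,u),\lambda(g,v))\ne(\alpha,\beta)$. So Clause 4 is equivalent to (b). Hence $G_\lambda$ is an I-map exactly when $\lambda$ is valid.

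It remains to show that every I-map $G$ with at most $|\mathbf P||\mathbf L|+s$ edges is some $G_\lambda$. Clause 1 forces all adjacencies between $\mathbf P$ and $\mathbf L$, which leaves at most $s\le2r^2$ *extra* edges. Call $P\in\mathbf P$ *good* if it is nonadjacent to some other member of $\mathbf P$. By Lemma 2, a good variable is a parent of every member of $\mathbf L$. If $b$ variables are not good, they account for at least $2rb$ extra edges, so $b\le r$. Thus at least $3r+1$ variables are good. Fix a group $g$.

Case 1: $B_g$ is adjacent to every good variable. Then more than $|V_g|$ extra edges join $B_g$ to $\mathbf P$.

Case 2: $B_g$ is nonadjacent to some good $P$. By Lemma 1(1), the two are d-separated by the parents of $P$ or by the parents of $B_g$. The first set is disjoint from $\mathbf L$, so Clause 2 rules it out. Hence the parents of $B_g$ d-separate them. By Clause 2 again, $B_g$ has a parent in $\mathbf L_v$ for each $v\in V_g$. This gives $|V_g|$ extra edges.

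The edges counted for different groups are distinct, and $\sum_g|V_g|=s$. So Case 2 holds for every group, and the extra edges are exactly the label edges of some $\lambda$. In particular all members of $\mathbf P$ are good, and $G=G_\lambda$. ■

In each reduction, let $k$ be the optimal number of edges just computed. The answer is yes exactly when $\Gamma$ is not 3-colorable. We have $n\le37r+1=O(\sqrt\nu)$. The oracles can be built in polynomial time, and the lists in time $2^{O(n)}=2^{O(\sqrt\nu)}$. An algorithm with running time $2^{cn^2}|\mathrm{input}|^{O(1)}$ would therefore decide 3-colorability in time $2^{ac\nu+O(\sqrt\nu)}$, for an absolute constant $a$. For small enough $c$ this contradicts Proposition 5(2). ■

## 9. Conclusion

We determined the complexity of the fastest mind-change optimal learners for Bayes net structure. With oracle input, both learners are complete for the class $\mathrm{FP}^{(\mathrm{NP}^{\mathrm{NP}})}$ that Schulte, Luo and Greiner gave as an upper bound. For dependency data, $\Sigma_2^p$-hardness persists for approximation within $n^{1-\varepsilon}$. Listing the data lowers the complexity by exactly one level, and bounding the order lowers it further only for unconditional dependencies. Under ETH, exhaustive search is optimal up to the constant in the exponent.

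Randomization enters only in the many-one $\Theta_3^p$-hardness of the two decision problems, and we leave open whether it can be removed there. By Theorems 7(1) and 11(1), this is equivalent to the same question about UMW, which makes no reference to Bayes nets. The analogous question one level lower, for unique maximum cliques, is known to face an oracle obstruction [4].

## References

[1] A. Bhattacharyya, D. Choo, S. Gayen, and D. Myrisiotis. Learnability of parameter-bounded Bayes nets. arXiv:2407.00927, 2024.

[2] A. Blass and Y. Gurevich. On the unique satisfiability problem. *Information and Control*, 55:80–88, 1982.

[3] R. R. Bouckaert. *Bayesian Belief Networks: From Construction to Inference.* PhD thesis, Universiteit Utrecht, 1995.

[4] H. Buhrman and T. Thierauf. The complexity of generating and checking proofs of membership. In *Proceedings of STACS*, 1996.

[5] Z.-Z. Chen and S. Toda. On the complexity of computing optimal solutions. *International Journal of Foundations of Computer Science*, 2(3), 1991.

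[6] D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5:1287–1330, 2004.

[7] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała. Tight lower bounds on graph embedding problems. *Journal of the ACM*, 64(3), 2017. arXiv:1602.05016.

[8] D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, Cognitive Systems Laboratory, UCLA, 1992.

[9] M. Franquesa Monés, J. Zhang, and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.

[10] D. Geiger, T. Verma, and J. Pearl. d-Separation: From theorems to algorithms. In *Proceedings of UAI*, 1989.

[11] J. Harviainen, P. Parviainen, and V. S. Sharma. Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563, 2026.

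[12] H. B. Hunt III, M. V. Marathe, V. Radhakrishnan, and R. E. Stearns. The complexity of planar counting problems. *SIAM Journal on Computing*, 27(4):1142–1167, 1998.

[13] S. W. Mogensen. Weak equivalence of local independence graphs. arXiv:2302.12541, 2023.

[14] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1):105–113, 1987.

[15] C. T. Nguyen, J. Shen, M. Hou, L. Sheng, W. Miller, and L. Zhang. Approximating the spanning star forest problem and its application to genomic sequence alignment. *SIAM Journal on Computing*, 38(3), 2008.

[16] C. H. Papadimitriou. *Computational Complexity.* Addison-Wesley, 1994.

[17] J. Pearl. *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann, 1988.

[18] J. M. Peña. Finding consensus Bayesian network structures. *Journal of Artificial Intelligence Research*, 42:661–687, 2011.

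[19] O. Schulte, W. Luo, and R. Greiner. Mind change optimal learning of Bayes net structure from dependency and independency data. *Information and Computation*, 208(1):63–82, 2010.

[20] T. Silander and P. Myllymäki. A simple approach for finding the globally optimal Bayesian network structure. In *Proceedings of UAI*, pages 445–452, 2006.

[21] J. Textor, A. Idelberger, and M. Liśkiewicz. Learning from pairwise marginal independencies. In *Proceedings of UAI*, 2015.

[22] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of FOCS*, pages 465–474, 1999.

[23] T. S. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proceedings of UAI*, pages 220–227, 1990.

[24] M. Wienöbst, M. Bannach, and M. Liśkiewicz. Extendability of causal graphical models: Algorithms and computational complexity. In *Proceedings of UAI*, 2021.

[25] M. Wienöbst and M. Liśkiewicz. Recovering causal structures from low-order conditional independencies. In *Proceedings of AAAI*, 2020.
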